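# Strongly Monotone Equilibrium Problems with Bounded Subgradients in Banach Spaces: the Best Norm-Independent Rate Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how fast a strongly monotone equilibrium problem with bounded diagonal subgradients can be solved when neither a Lipschitz-type condition nor a Bregman function is available. We prove that, in every real Banach space, the feasible set of such a problem carries a bounded uniformly convex function with an explicit modulus. If the problem has a solution, the resulting method converges strongly at the rate $(\log n)^{-1/16}$. It uses one subgradient and one Bregman projection per step, and its constant is independent of the space. Conversely, we construct a compact convex set in a reflexive space on which every first-order method, even a randomized one, has worst-case error at least of order $(\log n)^{-2}$. The norm-independent oracle complexity is therefore $\exp(\varepsilon^{-\Theta(1)})$, whereas for strongly convex minimization it is polynomial. The exact exponent is not determined.

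2020 Mathematics Subject Classification: 47H05, 46B20, 65K15, 90C60.

Key words and phrases: equilibrium problem, strongly monotone bifunction, Bregman projection, oracle complexity, martingale, Banach space.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. For a bifunction $g:C\times C\to\mathbb R$ that vanishes on the diagonal, the Equilibrium Problem (EP) of Blum and Oettli [2] is to

$$\text{find } x^*\in C \text{ such that } g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

The choice $g(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$. The choice $g(x,y)=\langle Fx,y-x\rangle$ gives the Variational Inequality Problem (VIP) for $F:C\to E^*$.

Extragradient methods for (1.1), such as those of [13], rely on the Lipschitz-type condition

$$g(x,y)+g(y,z)\ge g(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.\tag{1.2}$$

In Euclidean and Hilbert spaces one can dispense with (1.2) by using diminishing steps; see [5, 15]. Oyewole, Jolaoso and Aremu [11] sought a method without (1.2) in reflexive Banach spaces. Theirs uses one diagonal subgradient $h(x)\in\partial g(x,\cdot)(x)$ and one Bregman projection onto $C$ per step, and they state a strong convergence theorem for strongly pseudomonotone bifunctions. Their framework, however, assumes that a strongly convex Bregman function is given, and their analysis of the step size uses Lipschitz continuity of $h$. Rate estimates for strongly monotone problems in general norms, such as those of [17], likewise involve the size of a given prox-function.

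This leaves a basic question. What can be guaranteed from strong monotonicity and boundedness of $h$ alone?

For minimization the answer is simple. A strongly convex objective is itself a Bregman function, so a polynomial rate holds in every norm (Remark 4.2). The relation between uniformly convex functions, martingales and mirror descent is well understood; see [3, 12, 16]. A monotone bifunction, on the other hand, has no potential from which to start. The closest result in spirit that we know of is the recent theorem [10] that nontrivial Markov type, in the sense of Ball [1], forces superreflexivity. It does not concern equilibrium problems, and we do not use it.

To state our answer, let $g$ be strongly $\gamma$-monotone, let $\|h\|\le G$ on $C$, and suppose that a solution $x^*$ exists. An *$n$-step first-order method* knows $E$, $C$, $G$ and $\gamma$. It evaluates $h$ at $n$ points of $C$, chosen adaptively and possibly at random, and returns $\hat x\in C$. Only evaluations of $h$ are counted. Put

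$$\mathcal R(n)=\sup_{E,C,G,\gamma}\ \inf_{\text{methods}}\ \sup_{g,h}\ \frac{\gamma}{G}\,\mathbb E\|\hat x-x^*\|.$$

Theorems 3.7 and 5.2 give, with an absolute constant $c$,

$$\frac{1}{32(2+\log_2 n)^{2}}\le\mathcal R(n)\le\frac{c}{(\log(n+1))^{1/16}}.\tag{1.3}$$

Thus, for large $\kappa=G/(\gamma\varepsilon)$, the number of evaluations needed for accuracy $\varepsilon$ in the worst norm lies between $\exp(c'\kappa^{1/2})$ and $\exp(c''\kappa^{16})$.

The upper bound is achieved by a Bregman projection method and needs neither reflexivity nor continuity of $h$. The lower bound holds on one fixed set in a reflexive space, and it also applies to the larger class of strongly pseudomonotone problems. We know of no earlier quantitative bound for this class that is uniform over all norms.

Section 2 contains the definitions and two standard facts. In Section 3 we construct the Bregman function and prove the upper bound. Section 4 treats variational inequalities, Section 5 gives the examples that prove the lower bound, and Section 6 concludes.

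## 2. Preliminaries

The letter $c$ denotes positive absolute constants, which may change from line to line. A *finite martingale* is a martingale $(M_j)_{j=0}^n$ on a finite filtered probability space; $M_0$ may be random. We write $h(x)\in\partial g(x,\cdot)(x)$ if $g(x,y)\ge\langle h(x),y-x\rangle$ for all $y\in C$.

**Definition 2.1.** Let $\gamma>0$. The bifunction $g$ is

(i) *strongly $\gamma$-monotone* if $g(x,y)+g(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;

(ii) *strongly $\gamma$-pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le-\gamma\|x-y\|^2$.

The same terms are used for an operator $F$, through $g(x,y)=\langle Fx,y-x\rangle$.

**Definition 2.2.** Let $\delta$ be nondecreasing, with $\delta(0)=0$ and $\delta(t)>0$ for $t>0$. A convex function $f:C\to\mathbb R$ is *uniformly convex with modulus $\delta$* if

$$\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\ge\delta(\|x-y\|)\qquad\forall x,y\in C.$$

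**Lemma 2.3.** *If such a function is lower semicontinuous and bounded below, it has a unique minimizer $\hat x$, and $f(y)\ge f(\hat x)+2\delta(\|y-\hat x\|)$ for all $y\in C$.*

*Proof.* The defining inequality shows that minimizing sequences are Cauchy. Applying it to $\hat x$ and $y$ gives the estimate. $\square$

**Lemma 2.4.** ([14, Chapter 12]) *A monotone map from an open subset of a finite-dimensional space to the dual space is continuous almost everywhere. In particular, it is Lebesgue measurable.*

## 3. Main Result

We impose the following conditions.

- **(A1)** $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- **(A2)** $g$ is strongly $\gamma$-monotone.
- **(A3)** There is a selection $h(x)\in\partial g(x,\cdot)(x)$ with $\|h(x)\|\le G$ on $C$.
- **(A4)** Problem (1.1) has a solution $x^*$.

They imply

$$\langle h(x)-h(y),x-y\rangle\ge\gamma\|x-y\|^2,\qquad \langle h(x),x-x^*\rangle\ge\gamma\|x-x^*\|^2.\tag{3.1}$$

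In particular $x^*$ is unique. With $R=G/\gamma$, we also have $\operatorname{diam}C\le2R$.

**Remark 3.1.** If $h$ is only bounded on bounded sets, fix $x_0\in C$ and intersect $C$ with the closed ball of radius $\|h(x_0)\|/\gamma$ about $x_0$. This ball contains $x^*$ by (3.1), and (A3) holds on the intersection.

Our first result says that the Bregman function need not be assumed.

**Theorem 3.2.** *Assume (A1)–(A3). There is a lower semicontinuous convex function $f:C\to[0,1]$, depending only on $C$, the norm and $R$, which is uniformly convex with modulus*

$$\delta(t)=\exp\big(-c(R/t)^8\big).$$

We use $f$ in the dual averaging scheme of Nesterov [9].

**Algorithm 3.3.** Bregman projection method for EP

**Initialization:** Take $f$ from Theorem 3.2. Set $s_0=0\in E^*$ and $n=1$.

**Iterative step:** Compute

$$x_n=\operatorname*{argmin}_{x\in C}\Big\{f(x)+\frac{\langle s_{n-1},x\rangle}{GR\sqrt n}\Big\},\qquad s_n=s_{n-1}+h(x_n),\qquad \bar x_n=\frac1n\sum_{i=1}^nx_i.$$

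Set $n:=n+1$ and repeat.

In the proofs of this section we multiply the norm by $1/R$ and $g$ by $1/(GR)$. Thus $G=\gamma=1$ and $\operatorname{diam}C\le2$.

We first turn a martingale in $C$ into an operator on

$$S_d=\{u\in\mathbb R^d:1\ge u_1\ge\dots\ge u_d\ge0\}.$$

Call a map $B:S_d\to\mathbb R^d$, smooth on a neighbourhood of $S_d$, *$L$-admissible* if for all $u,u'\in S_d$:

- **(B1)** $\langle B(u)-B(u'),u-u'\rangle\ge\|u-u'\|_\infty^2$;
- **(B2)** $|\sum_{i\in I}B(u)_i|\le L$ for every interval $I$ of indices;
- **(B3)** $B(u)_i=0$ whenever $u_i=0$.

**Lemma 3.4.** *Assume (A1)–(A3). If a finite martingale in $C$ satisfies $\mathbb E\|M_j-M_{j-1}\|\ge\theta>0$ for $d$ indices $j$, then there is a $16\theta^{-2}$-admissible map on $S_d$.*

*Proof.* Let $C_0$ be the convex hull of the values of the martingale, and restrict each $h(x)$ to $\operatorname{span}(C_0-C_0)$. Take a smooth probability density $\varrho$ with compact support in the relative interior of $C_0$. By Lemma 2.4 we may define

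$$\hat h(x)=\int h\Big(\frac{x+y}{2}\Big)\varrho(y)\,dy .$$

This map is smooth near $C_0$ in its affine hull, bounded by $1$, and strongly $\frac12$-monotone on $C_0$.

Let $j_1<\dots<j_d$ be the given indices, let $j_0=0$, and put $D_i=M_{j_i}-M_{j_{i-1}}$. For $u\in S_d$, the random point $X(u)=M_0+\sum_iu_iD_i$ lies in $C_0$. Set

$$B(u)_i=8\theta^{-2}\,\mathbb E\langle\hat h(X(u)),D_i\rangle .$$

The $j_i$-th martingale difference of $X(u)-X(u')$ is $(u_i-u_i')(M_{j_i}-M_{j_i-1})$. Hence $\theta|u_i-u'_i|\le2\,\mathbb E\|X(u)-X(u')\|$, which gives (B1). Property (B2) follows by telescoping. If $u_i=0$, then $X(u)$ is known at time $j_{i-1}$, which gives (B3). $\square$

The next proposition is the main estimate. We test $B$ along a vector field that turns slowly on a unit sphere as one passes from each scale to the next, so that the cross terms become of second order. This device is borrowed from the IMS localization formula [4].

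**Proposition 3.5.** *If an $L$-admissible map on $S_d$ exists, then $\log d\le cL^4$.*

*Proof.* Applying (B1) to $0$ and $\mathbf 1=(1,\dots,1)$ gives $L\ge1$. Fix three smooth functions on $\mathbb R$:

- a nondecreasing $\Psi$ with $\Psi(t)=e^t/6$ for $t\le-1$, $\Psi(t)=(1+t)/6$ on $[0,4]$, $\Psi=1$ on $[5,\infty)$, and $\Psi'>0$ on $(-\infty,4]$;
- a function $\chi$ with compact support in $(\frac13,\frac23)$, with $0\le\chi\le1$ and $\bar\chi=\int\chi>0$;
- a function $\zeta$ with compact support in $(-1,1)$, with $\sum_{i\in\mathbb Z}\zeta(t-i)^2=1$ and $\zeta^2\ge\frac12$ on $[-\frac12,\frac12]$.

The curve $\sigma(t)=(\zeta(t-i))_{i\in\mathbb Z}$ lies on the unit sphere of $\ell_2$ and has bounded speed. We write $\cdot$ and $|\cdot|$ for the inner product and norm of $\ell_2$.

For $p\ge0$ put

$$\pi_0(p)=\Psi(1-p),\qquad \pi_s(p)=\Psi(s+1-p)-\Psi(s-p)\quad(s=1,2,\dots).$$

These numbers form a probability vector. Because of the exponential tail of $\Psi$, its entropy is at most an absolute constant $H$. Since $|\Psi''|+|\Psi'''|\le c\Psi'$ on $(-\infty,4]$ and $\Psi''$ is integrable,

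$$|\pi_s'|+|\pi_s''|\le c\,\pi_s\quad\text{if }s-p\le3,\qquad\qquad\sum_s|\pi_s'|\le c.\tag{3.2}$$

For an integer $k\ge1$ let

$$m=k^2,\qquad\eta=e^{-2Hm},\qquad K=5+\lceil m/\eta\rceil .$$

We shall show that $d\ge K^m$ implies $k\le cL$. This suffices, since $\log K^m\le ck^4$ and $L\ge1$. Setting the remaining coordinates equal to zero, we may assume $d=K^m$.

**Step 1. Extension of $B$.** For nonincreasing $u\in\mathbb R^d$ with $u_1\le1$, put $\tilde B(u)=B(u_+)$, where $u_+$ is the positive part. This map is monotone. Indeed, any segment splits into finitely many pieces on which no coordinate changes sign. If $u,u'$ are the ends of one piece, then by (B3)

$$\langle\tilde B(u)-\tilde B(u'),u-u'\rangle=\langle B(u_+)-B(u'_+),u_+-u'_+\rangle\ge0 .$$

So the pairing of $\tilde B$ with the direction of the segment does not decrease across any piece.

**Step 2. A random point.** Identify the coordinates with the leaves $\ell$ of the $K$-ary tree of depth $m$, in lexicographic order. Write $w\prec v$ if $w$ is a strict ancestor of $v$.

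Give each internal node $v$ a parameter $p_v\in[0,K-5]$. Assign the interval $[0,1)$ to the root. Divide the interval $I_v=[a_v,a_v+r_v)$ of a node $v$ among its children, in order, in the proportions $\pi_0(p_v),\dots,\pi_{K-1}(p_v)$. For $z\in[0,1]$ define

$$u(z,p)_\ell=z-a_\ell,\qquad\beta(z,p)=\tilde B(u(z,p)),\qquad\Phi(z,p)=\langle\beta(z,p),\mathbf 1\rangle .$$

The map $\beta$ is Lipschitz. By Step 1, (B2) and (B3), the function $\Phi$ is nondecreasing in $z$ and $0\le\Phi\le L$. For the rest of the proof, $\mathbb E$ refers to independent uniform choices of $z$ and all the $p_v$.

Consider the vector fields

$$Z=\frac{\partial}{\partial z},\qquad P_v=\frac6{r_v}\frac{\partial}{\partial p_v}.$$

We use $P_v$ only where $r_v\ge\eta$. We have $Zu=\mathbf 1$. Put $\xi_v=P_vu$ and $\Gamma_v=\langle\beta,\xi_v\rangle$.

The vector $\xi_v$ depends only on the parameters at and below $v$. It vanishes at the leaves that are not below $v$, and at the first leaf below $v$. By (3.2) its total variation is at most $c$, so (B2) and summation by parts give

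$$|\Gamma_v|\le cL.\tag{3.3}$$

Let $y_v=(z-a_v)/r_v$. Call an internal node $v$ *active* if $r_v\ge\eta$ and $\frac13<y_v<\frac23$. This condition does not involve $p_v$. The active nodes form a chain of length at most $m$.

Suppose that $v$ is active and $z$ lies in the interval of its child $v^+$, of index $s$. Since $\Psi(1)=\frac13$ and $\Psi(3)=\frac23$, we have $s\ge1$ and $0<s-p_v<3$. Both endpoints of $I_{v^+}$ therefore come from the linear part of $\Psi$. Hence

$$r_{v^+}=r_v/6,\qquad P_va_w=-1,\qquad P_vr_w=0\qquad(w\succeq v^+).\tag{3.4}$$

In particular, $\xi_v=1$ at all leaves below $v^+$.

**Step 3. A local estimate.** Let $v$ be active, and let $\xi$ be either $\xi_v$ or $\partial\xi_v/\partial p_v$. By (3.2) there is an absolute constant $c_0$ such that consecutive leaves $\ell,\ell'$ with $a_{\ell'}<z$ satisfy

$$|\xi(\ell')-\xi(\ell)|\le c_0\,r_\ell/r_v .$$

Let $\tilde\xi$ agree with $\xi$ on the leaves with $a_\ell<z$, and be constant from the last such leaf onwards. By (B3), $\langle\beta,\tilde\xi\rangle=\langle\beta,\xi\rangle$.

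The two vectors $u^\pm=u(a_v,p)\pm(r_v/c_0)\tilde\xi$ are nonincreasing. They agree with $u(a_v,p)$ up to the first leaf below $v$, where they vanish. Hence $\tilde B(u^\pm)=\beta(a_v,p)$, and this vector is orthogonal to $\tilde\xi$ by (B3). Step 1 now gives

$$\big\langle\beta(z,p)-\beta(a_v,p),\ (z-a_v)\mathbf 1\mp(r_v/c_0)\tilde\xi\big\rangle\ge0 .$$

Consequently

$$|\langle\beta,\xi\rangle|\le c_0\big(\Phi(a_v+r_v,p)-\Phi(a_v,p)\big).$$

Divide by $r_v$ and integrate over the $z\in I_v$ for which $v$ is active. The resulting upper bounds telescope over the nodes of each depth, so

$$\sum_v\mathbb E\Big[\frac{1_{\{v\text{ active}\}}}{r_v}\Big(|\Gamma_v|+\Big|\Big\langle\beta,\frac{\partial\xi_v}{\partial p_v}\Big\rangle\Big|\Big)\Big]\le cmL.\tag{3.5}$$

**Step 4. The test field and a lower bound.** Put $\chi_v=\chi(y_v)$ if $v$ is active, and $\chi_v=0$ otherwise. Define

$$\tau_v=\frac1k\sum_{w\prec v}\chi_w,\qquad\Delta_v=\sigma\Big(\tau_v+\frac{\chi_v}k\Big)-\sigma(\tau_v).$$

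Then $\Delta_v$ is independent of $p_v$ and vanishes unless $v$ is active. Moreover,

$$|\Delta_v|\le\frac ck,\qquad\sigma(0)+\sum_{w\prec v}\Delta_w=\sigma(\tau_v),\qquad\sigma(\tau_v)\cdot\Delta_v=-\tfrac12|\Delta_v|^2.\tag{3.6}$$

Let $V=\sigma(0)Z+\sum_v\Delta_vP_v$. Its components $V^i$, $i\in\mathbb Z$, are ordinary vector fields, of which only finitely many are nonzero. Set

$$Q=\sum_i\langle V^i\beta,V^iu\rangle .$$

Almost everywhere, no coordinate of $u$ vanishes and $(z,p)$ is an interior point of the parameter box. At such a point (B1) and (B3) give

$$\langle V^i\beta,V^iu\rangle\ge\max_{\ell:\,u_\ell>0}(V^iu_\ell)^2 .$$

Let $v_0\prec\dots\prec v_m$ be the nodes whose intervals contain $z$, and let $\ell_j$ be the first leaf at or below $v_j$. Then $u_{\ell_j}>0$, and $Vu_{\ell_j}=\sigma(\tau_{v_j})$ by (3.4) and (3.6). The numbers $\tau_{v_j}$ start at $0$ and increase by steps of at most $1$. So every integer in $[0,\tau_{v_m}]$ is within $\frac12$ of one of them, and $Q\ge\tau_{v_m}/2$.

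The entropy bound gives $\mathbb E\log(1/r_{v_j})\le Hm$. By Markov's inequality, $\mathbb P(r_{v_j}\ge\eta)\ge\frac12$. Therefore

$$\mathbb EQ\ge\frac12\,\mathbb E\tau_{v_m}=\frac{\bar\chi}{2k}\sum_{j<m}\mathbb P(r_{v_j}\ge\eta)\ge\frac{\bar\chi\,k}4.\tag{3.7}$$

**Step 5. An upper bound.** Put $\kappa_{wv}=\Delta_w\cdot\Delta_v$. Expanding $Q$ and using (3.6), we obtain $Q=Z\Phi+\sum_v(Q_v'+Q_v'')$, where

$$Q_v'=-\tfrac12|\Delta_v|^2Z\Gamma_v-\sum_{w\prec v}\kappa_{wv}(Z-P_w)\Gamma_v,$$

$$Q''_v=\langle P_v\beta,\Xi_v\rangle,\qquad\Xi_v=(\sigma(0)\cdot\Delta_v)\mathbf 1+\sum_{w\preceq v}\kappa_{wv}\xi_w .$$

Clearly $\mathbb E\,Z\Phi\le L$.

We shall use the following estimate twice. Suppose that each $Y_v$ is Lipschitz in $p_v$, vanishes unless $v$ is active, and satisfies $|Y_v|\le cL$. Integrating first in $p_v$ gives

$$\sum_v|\mathbb E\,P_vY_v|\le\frac{cLm}{\eta(K-5)}\le cL.\tag{3.8}$$

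*The terms $Q''_v$.* If $w\prec v$ are both active, then $\xi_w$ is independent of $p_v$ by (3.4). Hence

$$Q''_v=P_v\langle\beta,\Xi_v\rangle-|\Delta_v|^2\langle\beta,P_v\xi_v\rangle .$$

By (3.3) and (3.6), $|\langle\beta,\Xi_v\rangle|\le cL(1+m/k^2)\le cL$. So (3.8) and (3.5) give $|\sum_v\mathbb EQ''_v|\le cL$.

*The terms $Q'_v$.* For $w\prec v$, the function $\kappa_{wv}$ is smooth in $(z,p_w)$. Indeed, where $w$ and $v$ are both active, $r_v$ is locally constant in these variables by (3.4), so the cutoff $r_v\ge\eta$ causes no jump. Near every other point $\kappa_{wv}$ vanishes.

Both $\kappa_{wv}$ and $|\Delta_v|^2$ vanish at $z=0$ and $z=1$. Integration by parts therefore gives

$$\sum_v\mathbb EQ'_v=\sum_w\mathbb E\,P_w\Big(\sum_{v\succ w}\kappa_{wv}\Gamma_v\Big)+\sum_v\mathbb E\Big[\Gamma_v\Big(\tfrac12Z|\Delta_v|^2+\sum_{w\prec v}(Z-P_w)\kappa_{wv}\Big)\Big].\tag{3.9}$$

The first sum has absolute value at most $cL$, by (3.3) and (3.8).

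In the second sum only active $v$ and $w$ contribute. There $\kappa_{wv}$ and $|\Delta_v|^2$ are smooth functions of the variables $y_{w'}$, $w'\preceq v$. Their partial derivatives are bounded by $c/k^2$ and vanish for inactive $w'$. We have $Zy_{w'}=1/r_{w'}$, and by (3.4)

$$(Z-P_w)y_{w'}=\begin{cases}1/r_{w'},&w'\preceq w,\\ 0,&w\prec w'\preceq v.\end{cases}$$

From one active node to the next, the length $r$ decreases by a factor of at least $6$. Summing geometric series, we find

$$\big|Z|\Delta_v|^2\big|\le\frac c{k^2r_v},\qquad\sum_{w\prec v}|(Z-P_w)\kappa_{wv}|\le\sum_{w\prec v,\ w\text{ active}}\frac c{k^2r_w}\le\frac c{k^2r_v}.$$

By (3.5), the second sum in (3.9) has absolute value at most $cmL/k^2=cL$.

Altogether $\mathbb EQ\le cL$. Comparison with (3.7) gives $k\le cL$. $\square$

Lemma 3.4 and Proposition 3.5 yield the following.

**Corollary 3.6.** *Assume (A1)–(A3) with $G=\gamma=1$, and let $0<\theta\le1$. A finite martingale in $C$ has at most $N(\theta)=\exp(c\theta^{-8})$ steps with $\mathbb E\|M_j-M_{j-1}\|\ge\theta$.*

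We now pass from martingales to a convex function, following the idea of Pisier [12]; see also [16].

*Proof of Theorem 3.2.* Fix $\theta\in(0,1]$, and put $N=N(\theta)$ and $\rho=1-\theta/(2N)$. Define

$$W(x)=\sup\sum_{j\ge1}\rho^{j-1}\,\mathbb E\|M_j-M_{j-1}\|,$$

where the supremum is over finite martingales in $C$ with $\mathbb EM_0=x$. By Corollary 3.6,

$$0\le W\le2N+\frac{\theta}{1-\rho}=4N.$$

Choosing between two martingales by a coin tossed at time $0$ shows that $W$ is concave. If the coin is fair, we may also prefix the constant value $(x+y)/2$ to this mixture. By Jensen's inequality,

$$W\Big(\frac{x+y}2\Big)\ge\frac{\|x-y\|}2+\rho\,\frac{W(x)+W(y)}2\ge\frac{W(x)+W(y)}2+\frac{\|x-y\|}2-2\theta .$$

Let $f_\theta$ be the lower semicontinuous hull of $1-W/(4N)$. It is convex and takes values in $[0,1]$. Passing to the limit in the last inequality gives

$$\frac{f_\theta(x)+f_\theta(y)}2-f_\theta\Big(\frac{x+y}2\Big)\ge\frac{\|x-y\|/2-2\theta}{4N(\theta)} .$$

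Put $f=\sum_{j\ge1}2^{-j}f_{1/j}$. If $t=\|x-y\|\in(0,2]$, the term with $j=\lceil6/t\rceil$ alone contributes at least

$$\frac{2^{-j}}{4jN(1/j)}\ge\exp(-ct^{-8})$$

to the midpoint difference of $f$. $\square$

**Theorem 3.7.** *Let $E$ be any real Banach space and assume (A1)–(A4). Algorithm 3.3 is well defined, and $\bar x_n$ converges strongly to $x^*$, with*

$$\|\bar x_n-x^*\|\le c\,\frac G\gamma\,(\log(n+1))^{-1/16}.$$

*Proof.* The function $\Theta_n=\sqrt n f+\langle s_{n-1},\cdot\rangle$ has modulus $\sqrt n\,\delta$. By Lemma 2.3 it has a unique minimizer, which is $x_n$. Since $f\ge0$, the same lemma gives

$$\min\Theta_{n+1}\ge\min\Theta_n+\langle h(x_n),x_n\rangle-t_n,\qquad t_n=\sup_{0\le t\le2}\big(t-2\sqrt n\,\delta(t)\big).$$

The expression under the supremum can be positive only if $\delta(t)<n^{-1/2}$. Hence $t_n\le c(\log(n+1))^{-1/8}$.

We also have $\min\Theta_1\ge0$ and $\min\Theta_{n+1}\le\sqrt{n+1}+\langle s_n,y\rangle$ for every $y\in C$. Summation gives

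$$\frac1n\sum_{i=1}^n\langle h(x_i),x_i-y\rangle\le\frac{\sqrt{n+1}}n+\frac1n\sum_{i=1}^nt_i\le c(\log(n+1))^{-1/8}.\tag{3.10}$$

Take $y=x^*$. By (3.1) and convexity, the left side is at least $\|\bar x_n-x^*\|^2$. $\square$

## 4. Application

Theorem 3.7 applies to the VIP for a bounded strongly monotone operator, with $h=F$. Moreover, once $f$ exists, (3.10) uses nothing about $h$ except its bound. So one strongly monotone problem on $C$ provides a method for many others.

**Theorem 4.1.** *Suppose that some bifunction on $C$ satisfies (A1)–(A3), and let $R$ and $f$ be as in Theorem 3.2. Let $F:C\to E^*$ satisfy $\|Fx\|\le G'$. Run Algorithm 3.3 with the same $R$ and $f$, and with $F,G'$ in place of $h,G$.*

*(i) If $F$ is monotone, then*
$$\sup_{y\in C}\langle Fy,\bar x_n-y\rangle\le cG'R(\log(n+1))^{-1/8}.$$

*(ii) If $F$ is strongly $\gamma'$-pseudomonotone and its VIP has a solution $x^*$, then*
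$$\|\bar x_n-x^*\|^2\le c\,\frac{G'R}{\gamma'}(\log(n+1))^{-1/8}.$$

*Proof.* Apply (3.10) after rescaling. For (i) use $\langle Fx_i,x_i-y\rangle\ge\langle Fy,x_i-y\rangle$. For (ii) use $\langle Fx_i,x_i-x^*\rangle\ge\gamma'\|x_i-x^*\|^2$. $\square$

**Remark 4.2.** Minimization behaves differently. Normalize $G=\gamma=1$, and suppose that some bifunction $\varphi_0(y)-\varphi_0(x)$ has a selection $h$ that is bounded by $1$ and strongly $1$-monotone. Then $f=(\varphi_0-\inf\varphi_0)/2$ is continuous, takes values in $[0,1]$, and has modulus $t^2/16$.

Fix one such $f$ in advance. In the proof of Theorem 3.7 we now have $t_n\le2/\sqrt n$. Every minimization problem of this kind on $C$ is therefore solved with error at most $cRn^{-1/4}$, whatever the norm.

## 5. Worst-Case Examples

We now show that the logarithm in Theorem 3.7 cannot be avoided.

For $k\ge1$ let $T_k$ be the rooted tree of depth $d=2^k$ in which each internal node has $b=32d^2$ children. Denote its root by $o$. Let $E_k$ be the space of real functions on its leaves. For $w\in E_k$ and a node $v$, let $w(v)$ be the sum of $w$ over the leaves at or below $v$. Define

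$$\|w\|^2=\max_{\mathcal A}\sum_{v\in\mathcal A}w(v)^2,$$

where $\mathcal A$ runs over the antichains of $T_k$. Note that $\|x\|=x(o)$ when $x\ge0$.

For $0\le i\le k$, an *$i$-node* is a node whose depth is divisible by $2^i$. Its *$i$-children* are its descendants $2^i$ levels further down. For $x\ge0$ put

$$\langle A_ix,w\rangle=\sum_{i\text{-nodes }v}\alpha^i_v(x)\,w(v),\qquad\alpha_v^i(x)=x(v)-\sum_{i\text{-children }v'\text{ of }v}\frac{x(v')^2}{x(v)},$$

with $\alpha^i_v(x)=0$ if $x(v)=0$. Since $0\le\alpha_v^i(x)\le x(v)$, these coefficients are continuous on the positive cone. Finally let

$$A^{(k)}=(k+1)\sum_{i=0}^kA_i.$$

**Lemma 5.1.** *On the positive cone of $E_k$, the operator $A^{(k)}$ is strongly $1$-monotone, and $\|A^{(k)}x\|\le4(k+1)^2x(o)$.*

*Proof.* Fix $i$. Let $\mu_v$ be the largest value of $x$ at an $i$-child of $v$, with $\mu_v=0$ for a leaf. Then $\alpha_v^i\le2(x(v)-\mu_v)$. For $t>0$, the $i$-nodes with $\mu_v<t\le x(v)$ form an antichain with at most $x(o)/t$ elements. By the Cauchy–Schwarz inequality,

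$$|\langle A_ix,w\rangle|\le2\int_0^{x(o)}\sum_{v:\ \mu_v<t\le x(v)}|w(v)|\,dt\le2\|w\|\int_0^{x(o)}\sqrt{\frac{x(o)}t}\,dt=4x(o)\|w\|.$$

This proves the norm bound.

By continuity, it suffices to prove strong monotonicity on the interior of the cone. There, differentiation gives

$$\langle DA_i(x)w,w\rangle=w(o)^2+\sum_{i\text{-nodes }v}\ \sum_{i\text{-children }v'\text{ of }v}\Big(w(v')-\frac{x(v')}{x(v)}w(v)\Big)^2.\tag{5.1}$$

For $v\ne o$, let $2^i$ be the largest power of $2$ dividing the depth of $v$, and let $v^-$ be the ancestor $2^i$ levels above $v$. Then $v$ is an $i$-child of the $i$-node $v^-$. Put

$$q(o)=w(o),\qquad q(v)=w(v)-\frac{x(v)}{x(v^-)}w(v^-).$$

The set $\mathcal P(v)=\{v,v^-,v^{--},\dots,o\}$ has at most $k+1$ elements, and

$$\frac{w(v)}{x(v)}=\sum_{v'\in\mathcal P(v)}\frac{q(v')}{x(v')}.$$

Since $x(v)\le x(v')$ in this sum, every antichain $\mathcal A$ satisfies

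$$\sum_{v\in\mathcal A}w(v)^2\le(k+1)\sum_{v\in\mathcal A}\sum_{v'\in\mathcal P(v)}\frac{x(v)}{x(v')}q(v')^2\le(k+1)\sum_{v'}q(v')^2 .$$

By (5.1) the right side is at most $\langle DA^{(k)}(x)w,w\rangle$. Integration along segments completes the proof. $\square$

Put $\epsilon_k=(k+1)^{-2}$ and define

$$E=\Big(\bigoplus_{k\ge1}E_k\Big)_{\ell_2},\qquad C=\Big\{(x^k)_k\in E:\ x^k\ge0,\ \sum_k\frac{x^k(o)}{\epsilon_k}\le1\Big\},\qquad Ax=(A^{(k)}x^k)_k .$$

The space $E$ is separable and reflexive. The set $C$ is convex, and it is compact because it is closed and $\|x^k\|\le\epsilon_k$.

By Lemma 5.1, $A$ is strongly $1$-monotone and $\|Ax\|\le4$ on $C$. The function $\langle Ax,y-x\rangle$ is continuous on $C\times C$, being a uniformly convergent series of continuous functions.

We perturb $A$ by the gradient of a maximum of affine functions with staggered offsets. This device is due to Nemirovsky and Yudin [8]; smoothed versions appear in [7].

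**Theorem 5.2.** *Let $E$ and $C$ be as above, and let $n\ge1$. For every $n$-step first-order method there is a strongly $1$-monotone operator $F:C\to E^*$, with $\|Fx\|\le8$ and with $g(x,y)=\langle Fx,y-x\rangle$ continuous, such that the solution $x^*$ and the output $\hat x$ satisfy*

$$\mathbb P\Big(\|\hat x-x^*\|\ge\frac1{2(2+\log_2n)^2}\Big)\ge\frac12 .$$

*Proof.* Take $k=\lceil\log_2(n+1)\rceil$, so that $d=2^k\ge n+1$. Put $\epsilon=\epsilon_k$ and $\lambda=\epsilon/(8d)$. For $v\in T_k$, write $x(v)$ for $x^k(v)$.

Choose a leaf $v_d$, and let $o=v_0,v_1,\dots,v_d$ be the path to it. With independent random variables $U_j$ uniform on $[0,\lambda/4]$, define

$$\varphi_t(x)=\mathbb E\max_{1\le j\le t}\big(-x(v_j)-j\lambda+U_j\big),\qquad F=A+4\nabla\varphi_d .$$

Each $\varphi_t$ is convex, continuously differentiable and $1$-Lipschitz. Hence $F$ has the stated monotonicity and bound, and $g$ is continuous. A solution $x^*$ exists by Fan's inequality [6], which applies because $C$ is compact and convex and $g$ is continuous, convex in its second variable and zero on the diagonal.

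*The solution has large mass at $v_d$.* Let $y\in C$ have mass $\epsilon$ at $v_d$ and no other mass. Then $\langle Ay,y\rangle=(k+1)^2\epsilon^2=\epsilon$ and $\langle Ay,x^*\rangle\ge0$. Also $\varphi_d(y)\le-\epsilon$ and $\varphi_d(x^*)\ge-x^*(v_d)-\epsilon/8$. By monotonicity of $A$ and convexity of $\varphi_d$,

$$0\le\langle Fx^*,y-x^*\rangle\le\epsilon+4\big(-\epsilon+x^*(v_d)+\epsilon/8\big).$$

Thus $x^*(v_d)\ge5\epsilon/8$.

*The output has small mass at $v_d$.* Suppose that $x\in C$ and $x(v_t)\le\lambda/2$. Then every term with $j>t$ in the maximum defining $\varphi_d(x)$ is strictly smaller than the term with $j=t$. Hence

$$\nabla\varphi_d(x)=\nabla\varphi_t(x).\tag{5.2}$$

Fix the random choices of the method, and choose the leaf $v_d$ uniformly at random. Consider the auxiliary run in which the $t$-th query $z_t$ receives the answer $Az_t+4\nabla\varphi_t(z_t)$. Let $z_{n+1}$ be its output.

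In this run $z_t$ is a function of $v_{t-1}$, while $v_t$ is a uniformly chosen child of $v_{t-1}$. So $\mathbb E\,z_t(v_t)\le\epsilon/b$, and

$$\mathbb P\big(z_t(v_t)>\lambda/2\big)\le\frac{2\epsilon}{b\lambda}=\frac1{2d}.$$

With probability at least $\frac12$, none of these events occurs for $t\le n+1$. In that case (5.2) shows, by induction on $t$, that the true run coincides with the auxiliary run. Then $\hat x(v_d)\le\hat x(v_{n+1})\le\lambda/2$, and

$$\|\hat x-x^*\|\ge\frac{5\epsilon}8-\frac\lambda2\ge\frac\epsilon2\ge\frac1{2(2+\log_2n)^2}.$$

Averaging over the random choices of the method, we find a leaf for which this event has probability at least $\frac12$. $\square$

Here $G/\gamma=8$, so Theorem 5.2 gives the lower bound in (1.3).

**Remark 5.3.** The value $Fx$ determines the whole function $g(x,\cdot)$. Theorem 5.2 therefore also covers extragradient methods that solve convex subproblems in $g(x,\cdot)$ at feasible points $x$.

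The theorem also shows that $C$ carries no bounded, lower semicontinuous, strongly convex function. Such a function would give the rate $O(n^{-1/4})$, as in Remark 4.2. So the strongly convex Bregman function assumed in [11] need not exist, even when the space is reflexive, the feasible set is compact and the bifunction is continuous and strongly monotone.

## 6. Conclusion

For solvable equilibrium problems, strong monotonicity and bounded diagonal subgradients suffice for strong convergence of a Bregman projection method in every Banach space, at a rate that does not depend on the space. The best such rate lies between two powers of $1/\log n$. Over general norms, these problems thus require exponentially many evaluations in a power of $1/\varepsilon$, while strongly convex minimization requires polynomially many.

Two questions remain open here. The first is the exact power of the logarithm in (1.3). The second is whether a polylogarithmic rate holds for strongly pseudomonotone problems on an arbitrary feasible set. Our lower bound applies to that class, but Theorem 4.1 requires that the set carry some strongly monotone bifunction with bounded subgradients.

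## References

[1] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal., 2(1992), 137–172.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, 63(1994), 123–145.

[3] J. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., 137(2009), 1081–1091.

[4] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, Berlin (1987).

[5] P. M. Duc, L. D. Muu and N. V. Quy, *Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems*, Pac. J. Optim., 12(2016), 833–845.

[6] K. Fan, *A minimax inequality and applications*, in: Inequalities III, Academic Press, New York (1972), 103–113.

[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31(2015), 1–14.

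[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[9] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120(2009), 221–259.

[10] OpenAI, *Nontrivial Markov type forces superreflexivity*, preprint (2026), github.com/openai/math.

[11] O. K. Oyewole, L. O. Jolaoso and K. O. Aremu, *Strong convergence of a Bregman projection method for the solution of pseudomonotone equilibrium problems in Banach spaces*, Kyungpook Math. J., 64(2024), 69–94.

[12] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20(1975), 326–350.

[13] T. D. Quoc, L. D. Muu and N. V. Hien, *Extragradient algorithms extended to equilibrium problems*, Optimization, 57(2008), 749–776.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin (1998).

[15] P. Santos and S. Scheimberg, *An inexact subgradient algorithm for equilibrium problems*, Comput. Appl. Math., 30(2011), 91–107.

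[16] N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Advances in Neural Information Processing Systems 24 (2011).

[17] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov, *Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle*, arXiv:1806.05140.
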